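\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\GP}{\mathcal{G}_{\mathcal{P}}}
\newcommand{\BP}{\mathcal{B}^{k}_{\mathcal{P}}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\pr}[1]{\textit{#1}}

\title{Exact Counter Abstractions for Generalized Planning\\
with Bounded Vertex Integrity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Shi, Zeng and Liu turn an instance of a proper baggable domain into a
bounded QNP (BQNP) problem that is a sound and complete abstraction of an
induced generalized planning problem. Such an abstraction may still omit steps
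that every plan needs. We call an abstraction exact if it also represents
every reachable step, one for one. In this paper, we construct sound and
complete BQNP abstractions for arbitrary STRIPS domains. The features use
counting and linear arithmetic, and the goal may be any first-order sentence
with the same truth value in all initial states. The construction has a
parameter $k$, and it is exact for some $k$ precisely when the reachable
states have bounded vertex integrity. For ordinary positive preconditions, we
give an algorithm that finds such a $k$ whenever one exists, and we prove a
converse. Vertex integrity is bounded if and only if exact abstractions exist
for all extensions of the problem by new attributes, new goals, and actions
that create no links between objects. The impossibility direction holds for
arbitrary features.
\end{abstract}

\section{Introduction}

In generalized planning (g-planning), one plan has to serve a whole family of
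instances. A common approach replaces the low-level (LL) family by a
high-level (HL) problem over finitely many propositions and counters, often a
qualitative numeric planning (QNP) problem \cite{qnp,bg18}. Cui, Liu and Luo
\cite{cui21} defined when such an abstraction is sound and complete, and
showed that an HL program is then a solution iff its refinement is.

Several methods produce abstractions automatically. Bonet, Franc\`es and
Geffner \cite{bfg19} learn them from sample transitions, and Cui et al.\
\cite{cui26} obtain them from language models. In both cases soundness is
checked on samples. Illanes and McIlraith \cite{im19} count indistinguishable
objects, building on bagged reformulations \cite{riddle}. Drexler et al.\
\cite{drexler} identify isomorphic states, which preserves all transitions but
does not give a finite description of the family. The closest work is that of
Dong, Shi, Zeng and Liu \cite{dong}. They use bounded QNP (BQNP), where
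counters change by one, and prove their abstraction sound and complete for
\emph{proper baggable} domains.

Their theorem has two limitations. The first is its hypothesis. Two counted
objects of one type may not occur in the same atom or action, relations
between counted objects must be one-to-one, and actions must satisfy an
atomicity condition. The second is its conclusion. Soundness and completeness
constrain the abstract actions that are present, but do not require any LL
step to be represented. Thus a solvable family can have an unsolvable
abstraction (Example~\ref{ex:gripper}). We call an abstraction \emph{exact} if
it also represents every reachable step by one abstract step.

In this paper, we remove the hypothesis on the domain and determine how far
exactness can be guaranteed. Call a state $k$-bounded if deleting at most $k$
counted objects splits the others into connected groups of size at most $k$.
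Up to a factor of two, the least such $k$ is the graph parameter known as
vertex integrity. For every STRIPS domain and every $k$ that is at least the
size of the initial groups, we construct a sound and complete BQNP abstraction
that represents all steps between $k$-bounded states
(Theorem~\ref{thm:sc}). Our features use linear arithmetic on counting terms,
and the goal must have one truth value across the initial states, as the goals
of \cite{dong} do. For positive conjunctive preconditions, a search that is
not given $k$ returns an exact abstraction whenever the reachable states have
bounded integrity. When they do not, an explicit extension of the problem,
which creates no new links between objects, has no exact BQNP abstraction
under any choice of features (Theorem~\ref{thm:char}). For baggable domains,
proper or not, the condition reduces to bounded component size
(Corollary~\ref{cor:bag}).

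We borrow several ideas. Counting connected fragments of a state underlies the
Petri net semantics of the $\pi$-calculus by Meyer \cite{meyer} and by Meyer
and Gorrieri \cite{mg}. Lampis and Mitsou \cite{lm} use the fact that
first-order logic cannot count many identical components. Sorting is a known
way to obtain stable invariants of a finite group action \cite{bt}. Our search
for $k$ follows the well-quasi-order approach to invariant inference
\cite{wzh,padon}, and long paths and many large stars are familiar
obstructions in the model theory of graphs \cite{nos}. The main difficulty
here is that highly connected objects can appear, disappear and be
interchangeable, while each counter must be a function of the current state
that changes by at most one per step.

\section{Preliminaries}

\subsection{STRIPS}

A STRIPS domain has finitely many types, predicates and action schemas. A
schema $a(\vec x)$ has a first-order precondition, and add and delete lists of
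atoms over $\vec x$ and constants. The domain is \emph{plain} if all
preconditions are conjunctions of atoms and inequalities $x\neq y$.

We fix an arbitrary set of types whose objects are to be counted, and call
these objects \emph{items}. The other objects are \emph{constants} and are the
same in all instances. A \emph{state} is a finite set of typed items together
with a set of ground atoms. Isomorphisms of states preserve types and fix
constants. A \emph{step} $s\to_a s'$ executes one ground action of schema $a$.
The \emph{link graph} $\Gamma(s)$ has the items of $s$ as vertices, and joins
two items if they occur in a common atom. Two components of link graphs have
the same \emph{kind} if they are isomorphic together with the atoms that
contain their items.

\begin{definition}\label{def:gp}
An instance $\PP$ consists of a domain, a state $I$, and a first-order goal
sentence $\gamma$ that names no item. The g-planning problem $\GP$ has goal
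$\gamma$. Its initial states are those with the same item-free atoms and the
same set of component kinds as $I$, with arbitrary positive multiplicities. We
assume throughout that $\gamma$ has the same truth value in all initial
states. A state is \emph{reachable} if it is reachable from one of them.
\end{definition}

A domain is \emph{baggable} \cite{dong}, with the item types as its baggable
types, if two conditions hold. First, no predicate or schema has two arguments
of the same item type. Second, the predicates involving each item type are
partitioned into \emph{mutex groups}: each item of that type occurs in exactly
one true atom of each group. This holds in $I$ and is preserved by actions.

Dong et al.\ count tuples that contain at most one item of each type, and
their Proposition~4 asserts that such tuples partition the items of a state.
When they do, the tuples are the components of the link graph, and their
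g-planning problem is a special case of Definition~\ref{def:gp}, with subtypes
read as static unary predicates.\footnote{The partition can fail, for example
if $p(b,g_1)$ and $p'(b,g_2)$ hold for predicates in different mutex groups.
Their counters then ignore these items. Definition~\ref{def:gp} treats such a
component like any other.} Their goals require some item-free atoms to hold
and some kinds of tuples to be absent, so they meet our assumption on
$\gamma$.

\subsection{Bounded QNP}

A BQNP problem is a tuple $\mathcal{B}=\langle V_N,V_B,\pr{Init},\pr{Goal},
\pr{Ops}\rangle$ with finite sets $V_N$ of variables over $\mathbb{N}$ and
$V_B$ of propositions. The literals are $N=0$, $N>0$, $B$ and $\neg B$. The
conditions $\pr{Init}$ and $\pr{Goal}$ and the action preconditions are
consistent sets of literals. An action sets some propositions, and increases
or decreases some numeric variables by one. The \emph{qstate} of an HL state
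is the set of literals that it satisfies.

\subsection{Abstraction for Generalized Planning}

A refinement mapping $m$ assigns an LL state feature to each HL variable and
an LL Golog program to each HL action. We write $F(s)$ for the HL state formed
by the feature values in $s$. Since features depend only on states, the
situation calculus definitions used in \cite{cui21,dong} take the following
form, with the graph of $F$ as the bisimulation.

\begin{definition}\label{def:sc}
$\mathcal{B}$ is a \emph{sound and complete} abstraction of $\GP$ if there is
a set $\mathcal{X}$ of states, containing the initial ones, such that:
\begin{enumerate}
\item[(A1)] $F$ maps the initial states of $\GP$ onto the HL states satisfying
$\pr{Init}$;
\item[(A2)] for $s\in\mathcal{X}$, an action $\alpha$ is applicable in $F(s)$
iff $m(\alpha)$ is executable in $s$, and each execution ends in some
$s'\in\mathcal{X}$ with $F(s')=\alpha(F(s))$;
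\item[(A3)] for $s\in\mathcal{X}$, $s\models\gamma$ iff
$F(s)\models\pr{Goal}$.
\end{enumerate}
It is \emph{exact} if, in addition, every execution of every $m(\alpha)$ is a
single step, and every step from a reachable state is such an execution.
\end{definition}

For an exact abstraction, $\mathcal{X}$ contains all reachable states, and $F$
maps the successors of a reachable state $s$ onto the successors of $F(s)$.
Paths therefore transfer in both directions. In particular, the solvability
and the optimal plan length of every instance are preserved.

\begin{example}[Gripper]\label{ex:gripper}
In the Gripper domain of \cite{dong}, picking up a ball discharges the
gripper. Suppose that dropping needs a charged gripper, and that any
discharged gripper can be charged. The domain is proper baggable, and balls
can be moved between any rooms. However, Definition~24 of \cite{dong} applies
an action only to tuples that consist entirely of its arguments. Hence no
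abstract action charges a gripper that carries a ball, and the abstraction can
never drop a ball it has picked up.
\end{example}

Dong et al.\ map each numeric variable to one counting term
$\#\vec x.\varphi$. In our constructions, features are definable in
first-order logic with counting terms and linear integer arithmetic. Our
impossibility result allows $F$ to be any function and $m(\alpha)$ to be any
set of steps.

\section{The Abstraction Method}

In this section, we define a BQNP problem $\BP$ for each $k\geq k_0$, where
$k_0\geq 1$ is the least positive bound on the size of the components of
$\Gamma(I)$.

\subsection{Hubs and Pieces}

\begin{definition}
A state $s$ is \emph{$k$-bounded} if there is a set $S$ of at most $k$ items
such that every component of $\Gamma(s)-S$ has at most $k$ items. Let $\Sk$ be
the class of these states. $\GP$ has \emph{bounded integrity} if some $\Sk$
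contains all its reachable states.
\end{definition}

\begin{example}[Charter]\label{ex:charter}
The items are cars and boats. Two licences can each be spent once to activate
a boat. Any number of cars can board and leave an active boat. Boats do not
form a baggable type, and they cannot be constants if their number is to vary.
Deleting the active boats shows that every reachable state is $2$-bounded.
\end{example}

The set $S$ need not be unique, so we replace it by a canonical one. A
\emph{hub} of $s\in\Sk$ is an item of degree at least $2k$. A \emph{piece} is
a component of $\Gamma(s)$ with the hubs removed.

\begin{proposition}\label{prop:pieces}
A state in $\Sk$ has at most $k$ hubs, and each piece has at most $c=k+2k^3$
items.
\end{proposition}

\begin{proof}
An item outside $S$ has at most $(k-1)+k$ neighbours, so all hubs lie in $S$.
A piece that avoids $S$ has at most $k$ items. Any other piece consists of at
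most $k$ non-hubs from $S$ and the components of $\Gamma(s)-S$ adjacent to
them. There are at most $2k^2$ such components.
\end{proof}

Take $k$ new symbols, called \emph{slots}. A \emph{naming} of $s$ gives
distinct slots to its hubs. Under a naming, the \emph{core} $\kappa$ lists the
slots in use, their types, and the true atoms over slots and constants. The
\emph{shape} of a piece is the isomorphism class of its items together with
the atoms containing them, where slots and constants are fixed. Let $\Sigma$
be the finite set of all syntactically possible shapes with at most $c$ items.
If $v(\sigma)$ is the number of pieces of shape $\sigma$, we call $(\kappa,v)$
a \emph{description} of $s$.

No atom meets two pieces, so a description determines $s$ up to isomorphism.
Permutations of the slots act on cores and shapes, and the descriptions of $s$
form one orbit of this action. A shape is \emph{attached} if it mentions a
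slot, and \emph{free} otherwise.

\subsection{Abstract Variables and Actions}

The counts of attached shapes depend on the naming, so they are not state
features. Choosing a canonical naming causes another problem. In
Example~\ref{ex:charter}, let cars be red or blue, and let the first slot name
the boat with more red cars. When the boats change places, the two counts of
blue cars are swapped, which is an unbounded change. We therefore sort all the
counts, and store in propositions which count belongs to which shape.

\begin{definition}
Let $(\kappa,v)$ describe $s$. Let $u_1\leq\dots\leq u_n$ be the values of $v$
on the $n$ attached shapes, and let $u_0=0$. A \emph{ranking} of $v$ is an
enumeration $\lambda_1,\dots,\lambda_n$ of the attached shapes with
$v(\lambda_i)=u_i$. The \emph{quantities} of $s$ are the counts $v(\sigma)$ of
the free shapes and the \emph{gaps} $u_i-u_{i-1}$. The \emph{mode} of $s$ is
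the set of all pairs $(\kappa,\lambda)$ such that $\lambda$ is a ranking of
$v$ for some description $(\kappa,v)$ of $s$.
\end{definition}

The quantities and the mode do not depend on a naming, and there are finitely
many modes. The mode is obtained from any one description by listing its
rankings and applying all permutations of the slots.

Let $r\geq1$ bound the number of parameters of a schema. Let $\rho$ bound the
quantifier rank of $\gamma$, of the preconditions, and of a first-order
sentence defining $\Sk$. Put
\[
b=r+r(2k+r),\qquad L=bc+b+\rho+2k,
\]
and let $d$ be a power of two with $d>2L$.

\begin{definition}[Variables]
There is one proposition for each mode, and a proposition $B_\gamma$ for the
truth of $\gamma$. Each quantity $x$ has a proposition $B_x$ meaning $x>0$, a
numeric variable $N_x$, and $\log_2d$ propositions encoding a number
$R_x\in\{0,\dots,d-1\}$. Their values are given by
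\[
x=dN_x+R_x+1\ \text{ if }x>0,\qquad N_x=R_x=0\ \text{ if }x=0 .
\]
\end{definition}

This defines $F$ on $\Sk$. Its values elsewhere are irrelevant. The features
are definable as promised. Being a hub is first-order, and so is lying in a
piece of shape $\sigma$ under a given naming. Counting these items and
dividing by the size of $\sigma$ gives $v(\sigma)$. The rest is linear
arithmetic and quantification over at most $k$ hubs.

\begin{definition}[Initial condition and goal]
$\pr{Goal}=\{B_\gamma\}$. The condition $\pr{Init}$ fixes $B_\gamma$ and the
mode propositions to their values in $F(I)$. For a quantity $x$ that is zero
in $I$, it requires $\neg B_x$, $N_x=0$ and $R_x=0$. For a quantity $x$ that
is positive in $I$, it requires only $B_x$.
\end{definition}

As in \cite{bfg19}, we read the abstract actions off LL transitions.

\begin{definition}[Actions]
The \emph{record} of a step $s\to_a s'$ with $s,s'\in\Sk$ consists of the
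schema $a$, the qstate of $F(s)$, the truth values in $F(s')$, and the change
of each numeric variable. Every record $\alpha$ is an action of $\BP$, with
this qstate as precondition and these truth values and changes as effects. Its
refinement is
\[
m(\alpha)=\pi\vec x.\ \varphi_\alpha(\vec x)?\,;\,a(\vec x),
\]
which executes $a(\vec x)$ for any $\vec x$ satisfying $\varphi_\alpha$. Here
$\varphi_\alpha(\vec x)$ says that $a(\vec x)$ performs a step within $\Sk$
whose record is $\alpha$.
\end{definition}

To write $\varphi_\alpha$, evaluate the features of the next state by
replacing each atom with its usual STRIPS regression through $a(\vec x)$.
Proposition~\ref{prop:record} below shows that records are legal BQNP actions.

\section{Soundness and Completeness}

We first show that a step changes a description by a bounded amount, and that
the same change is possible whenever the small counts agree. Minima of vectors
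are taken coordinatewise.

\begin{proposition}\label{prop:local}
Let $(\kappa,v)$ describe $s\in\Sk$, and let $w\in\mathbb{N}^\Sigma$ satisfy
$\min(w,L)=\min(v,L)$.
\begin{enumerate}
\item $(\kappa,w)$ describes a state $t\in\Sk$ that agrees with $s$ on
$\gamma$.
\item For each step $s\to_a s'\in\Sk$ there is a step $t\to_a t'\in\Sk$ such
that $s'$ and $t'$ agree on $\gamma$ and have descriptions
$(\kappa',v+\delta)$ and $(\kappa',w+\delta)$, for some $\kappa'$ and some
$\delta$ with $\|\delta\|_\infty\leq L$.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove both parts together. For part~1 alone, take $s'=s$ and $A=\emptyset$
below.

Let $A$ be the set of items among the arguments of the step, and let $H$ and
$H'$ be the hub sets of $s$ and $s'$. An atom can change only if all its items
lie in $A$. So only items of $A$ change degree, and they do so by less than
$r$. Hence $H\setminus H'\subseteq A$, and each item of $H\setminus H'$ has
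degree less than $2k+r$ in $s$.

Call a piece of $s$ \emph{touched} if it meets $A$ or is adjacent to
$H\setminus H'$. At most $b$ pieces are touched. Let the \emph{base} be the
union of $H$ and the touched pieces. It contains $A$ and has at most $bc+k$
items. Name the hubs of $s'$ so that those in $H\cap H'$ keep their slots. An
untouched piece keeps all its atoms, and its outside neighbours lie in
$H\cap H'$. It is therefore a piece of $s'$ of the same shape. All other
pieces of $s'$ lie in the base. So $s'$ has a description
$(\kappa',v+\delta)$ with $\|\delta\|_\infty\leq bc+k\leq L$.

For each $\sigma$ with $v(\sigma)\neq w(\sigma)$, add or remove untouched
copies of $\sigma$ in $s$ until there are $w(\sigma)$ copies in total. Call
the result $t$, and let $t'$ arise from $s'$ by the same additions and
removals. Each such $\sigma$ has at least $L-b\geq\rho+2k$ untouched copies in
all four states. A base item adjacent to one of these copies is adjacent to
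all of them, so it has degree at least $2k$ in all four states. No other
remaining item changes degree when we pass from $s$ to $t$ or from $s'$ to
$t'$, and an added item has the degree of the item it copies. Thus the items
of degree at least $2k$ in $t$ and $t'$ are exactly $H$ and $H'$.

Next, $s$ and $t$ satisfy the same formulas of quantifier rank at most $\rho$
with parameters in the base. In the Ehrenfeucht--Fra\"iss\'e game, Duplicator
plays the identity on the base and the constants. When Spoiler first enters an
untouched piece, she pairs it with an unused untouched piece of the same shape
in the other state, and afterwards follows an isomorphism between the two. She
can do so for $\rho$ rounds, because the numbers of untouched copies of each
shape are equal or both at least $\rho$. The same argument applies to $s'$ and
$t'$.

It follows that $t,t'\in\Sk$, that they have the stated descriptions, and that
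they agree with $s$ and $s'$ on $\gamma$. It also follows that the ground
action is executable in $t$. Its effects involve only the base and the
constants, so it leads to $t'$.
\end{proof}

\begin{proposition}\label{prop:gaps}
Let $s,t\in\Sk$ have the same mode, and suppose that each quantity is equal in
the two states or at least $d$ in both. For each step $s\to_a s'\in\Sk$ there
is a step $t\to_a t'\in\Sk$ such that $s'$ and $t'$ have the same mode and
agree on $\gamma$. Each quantity changes by the same amount in both steps, and
by at most $2L$.
\end{proposition}

\begin{proof}
Choose $(\kappa,\lambda)$ in the common mode, and descriptions $(\kappa,v)$ of
$s$ and $(\kappa,w)$ of $t$ that have ranking $\lambda$. Cut the positions
$0,\dots,n$ into blocks at the gaps of size at least $d$. The blocks are the
same for both states. The two sorted lists differ by a constant on each block.
This constant is zero on the first block, and all entries of later blocks are
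at least $d$. With the hypothesis on free counts, this gives
$\min(v,L)=\min(w,L)$. Proposition~\ref{prop:local} yields $t'$ and
descriptions $(\kappa',v+\delta)$ and $(\kappa',w+\delta)$. It settles the
claims about $\gamma$ and the free counts.

Add $\delta$ to the entries of both lists, leaving $u_0=0$ in place. Since
$d>2L$, entries from different blocks remain strictly ordered. Within a block,
the two lists still differ by the same constant. Hence $v+\delta$ and
$w+\delta$ have the same rankings, so $s'$ and $t'$ have the same mode.
Sorting again moves entries only within blocks, so each $u_i$ changes by the
same amount in both steps. Finally, changing every entry of a list by at most
$L$ changes its $i$th smallest entry by at most $L$. So each gap changes by at
most $2L$.
\end{proof}

\begin{proposition}\label{prop:record}
Every record changes each numeric variable by $-1$, $0$ or $1$. If $s,t\in\Sk$
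and $F(s)$ and $F(t)$ have the same qstate, then the same records occur at $s$
and at $t$. The set of records is finite and computable.
\end{proposition}

\begin{proof}
Suppose a step changes a quantity $x$ by $e$. By Proposition~\ref{prop:gaps}
with $t=s$, we have $|e|<d$. If $N_x=0$, then $x\leq d$ and the propositions
determine $x$. They and $e$ thus determine the new encoding, in which
$N_x\leq1$. If $N_x>0$, then $x+e>0$, the new remainder is
$(R_x+e)\bmod d$, and $N_x$ changes by
$\lfloor(R_x+e)/d\rfloor\in\{-1,0,1\}$. In both cases the qstate and $e$
determine the effects on the variables of $x$.

States with the same qstate satisfy the hypotheses of
Proposition~\ref{prop:gaps}. By the previous paragraph, the two steps it
matches have the same record. This proves the second claim.

For the last claim, let $(\kappa,v)$ describe $s\in\Sk$ and let $\lambda$ rank
$v$. Replace each quantity above $2d$ by the number in $\{d+1,\dots,2d\}$
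congruent to it modulo $d$. Let $w$ have these free counts, and these gaps
along $\lambda$. Then $w$ has the same rankings as $v$, and
$\min(w,L)=\min(v,L)$. By Proposition~\ref{prop:local}, $(\kappa,w)$ describes
a state $t\in\Sk$ such that $F(t)$ has the qstate of $F(s)$. So every record
occurs at a state whose quantities are all at most $2d$. Such states have
computably bounded size, and we can enumerate their steps.
\end{proof}

\begin{theorem}\label{thm:sc}
Let $\PP$ be an instance of any STRIPS domain, as in Definition~\ref{def:gp},
and let $k\geq k_0$. Then $\BP$ is computable and is a sound and complete
abstraction of $\GP$. The executions of its refined actions are precisely the
steps between $k$-bounded states. Hence $\BP$ is exact iff all reachable
states are $k$-bounded.
\end{theorem}

\begin{proof}
Computability follows from Proposition~\ref{prop:record}. Take
$\mathcal{X}=\Sk$. Since $k\geq k_0$, the initial states lie in $\Sk$ and have
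no hubs. They share their core, and all their attached counts are zero, so
they share their mode and their gaps. By assumption they agree on $\gamma$.
Their free counts take arbitrary positive values on the shapes occurring in
$I$, and are zero elsewhere. The map $(N,R)\mapsto dN+R+1$ is a bijection from
$\mathbb{N}\times\{0,\dots,d-1\}$ to the positive integers. This proves (A1).

Let $t\in\Sk$. If $\alpha$ is applicable in $F(t)$, then $\alpha$ is the
record of a step from a state with the same qstate. By
Proposition~\ref{prop:record}, it is also the record of a step from $t$, so
$m(\alpha)$ is executable in $t$. Conversely, any execution of $m(\alpha)$
from $t$ is a step to some $t'\in\Sk$ with record $\alpha$. So $\alpha$ is
applicable in $F(t)$ and $F(t')=\alpha(F(t))$. This proves (A2), and (A3)
holds by the definition of $B_\gamma$. The last two claims hold because every
step within $\Sk$ has a record, and no other step does.
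\end{proof}

By the result of Cui et al.\ \cite{cui21} (Theorem~1 in \cite{dong}), a policy
solves $\BP$ iff its refinement solves $\GP$. When states split into tuples as
in \cite{dong}, taking $k$ to be the number of baggable types gives an exact
abstraction, whether or not the domain is proper. In particular, $k=2$
suffices for Example~\ref{ex:gripper}. It also suffices for
Example~\ref{ex:charter}.

\section{Existence of Exact Abstractions}

In this section, all domains are plain. We first show how to find $k$, and
then show what goes wrong when no $k$ exists.

\subsection{Finding the Bound}

The \emph{restriction} of a state to a set $W$ of items keeps $W$ and the
atoms over $W$ and the constants. Write $s\preceq t$ if $s$ is isomorphic to a
restriction of $t$. Preconditions are quantifier-free, so a ground action is
executable in a state iff it is executable in a restriction containing its
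arguments, and execution commutes with this restriction.

For a finite set $\mathcal{E}$ of states, let
$J(k,\mathcal{E})=\{s\in\Sk\mid e\not\preceq s\text{ for all }
e\in\mathcal{E}\}$. This class is closed under restriction. For $k\geq k_0$,
call $(k,\mathcal{E})$ a \emph{certificate} if $J(k,\mathcal{E})$ contains the
initial states and is closed under steps.

\begin{algo}\label{alg}
Enumerate all pairs $(k,\mathcal{E})$ with $k\geq k_0$. At the first
certificate, return $\BP$.
\end{algo}

\begin{proposition}\label{prop:cert}
It is decidable whether a pair is a certificate. A certificate exists iff
$\GP$ has bounded integrity.
\end{proposition}

\begin{proof}
Let $J=J(k,\mathcal{E})$. A state with $j$ items embeds in some initial state
iff it embeds in the one with $j+1$ components of each kind. So we can decide
whether $J$ contains the initial states.

Suppose that $s\to_a s'$ with $s\in J$ and $s'\notin J$. We find a set $W$ of
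computably bounded size such that every restriction of $s'$ to a superset of
$W$ lies outside $J$. If some $e\in\mathcal{E}$ embeds in $s'$, let $W$ be its
image. Otherwise $s'\notin\Sk$, so every set $S$ of at most $k$ items is
avoided by a connected set of $k+1$ items. Start with $S=\emptyset$ and choose
such a connected set. If $|S|<k$, branch on which of its items to add to $S$,
and repeat. At most $(k+1)^{k+1}$ sets are chosen. No set $S^*$ of at most $k$
items meets them all: following branches inside $S^*$ would lead to $S=S^*$,
and the set chosen there avoids $S^*$. Take a spanning tree of each chosen
set, and one atom witnessing each tree edge. The items of these atoms form the
required $W$.

Restricting $s$ to $W$ and the arguments of the step gives a step that leaves
$J$ from a state of bounded size. So closure under steps is decidable by
enumeration.

A certificate clearly implies bounded integrity. Conversely, let all reachable
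states lie in $\Sk$, where $k\geq k_0$. Let $J^*$ be the class of states that
embed in a reachable state. It lies in $\Sk$, contains the initial states, and
is closed under restriction and under steps. By Dickson's lemma, every
infinite sequence in $\Sk$ has an earlier and a later member with descriptions
$(\kappa,v)$ and $(\kappa,w)$ such that $v\leq w$. The earlier one embeds in
the later one, so $\preceq$ is a well-quasi-order on $\Sk$. Hence
$\Sk\setminus J^*$ has finitely many minimal members up to isomorphism. Taking
them as $\mathcal{E}$ gives $J(k,\mathcal{E})=J^*$.
\end{proof}

The search cannot be replaced by a test that always halts.

\begin{proposition}
Bounded integrity is undecidable for plain domains.
\end{proposition}

\begin{proof}
Take a deterministic Turing machine with a one-way infinite tape. The items
are cells, initially fresh and unlinked, and propositions hold the control
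state. An action that can be used once turns a fresh cell into a blank tape
with the head on it. Afterwards, actions alternate between linking a fresh
blank cell to the end of the tape and performing one transition. If the
machine halts on empty input, all components have bounded size. Otherwise the
reachable link graphs contain arbitrarily long paths, so integrity is
unbounded.
\end{proof}

\subsection{Unbounded Integrity}

A problem of unbounded integrity can have an exact abstraction if it never
reads the links it creates. For example, suppose the only action puts a fresh
block on top of a tower, and the goal is to use all blocks. Then the number of
fresh blocks is the only feature needed. We therefore ask whether exact
abstractions survive the addition of actions that inspect the state.

\begin{definition}
A \emph{passive extension} of $\PP$ adds predicates with at most one item
argument, initial atoms for them, and plain schemas whose add lists use only
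the new predicates. The new schemas may test and delete any atoms. The goal
may be replaced by any goal allowed by Definition~\ref{def:gp}.
\end{definition}

One passive extension will be enough for the lower bound.

\begin{definition}
The \emph{probe} $\PP^+$ adds predicates $\pr{off}$, $\pr{on}$ and $\pr{seen}$
for each item type, and propositions $f_0,\dots,f_3$. Initially all items are
$\pr{off}$ and $f_1$ holds. The goal is $f_0$. The new schemas are listed
below. Each one requires the atoms that it replaces or deletes. Here $p$ is an
old predicate with at least two item arguments, and $i\neq j$ are item
positions of $p$.
\begin{itemize}
\item $\pr{select}(x)$ replaces $\pr{off}(x)$ by $\pr{on}(x)$;
\item $\pr{start}(x)$ replaces $\pr{on}(x),f_1$ by $\pr{seen}(x),f_2$;
\item $\pr{spread}_{p,i,j}(\vec x)$ requires $p(\vec x)$ and $\pr{seen}(x_i)$,
and replaces $\pr{on}(x_j),f_1$ by $\pr{seen}(x_j),f_3$;
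\item $\pr{tick}_h$ replaces $f_h$ by $f_{h-1}$, for $h=1,2,3$;
\item $\pr{erase}_p(\vec x)$ deletes $p(\vec x)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:sizes}
Let $F$ be the feature map of an exact abstraction of $\mathcal{G}_{\PP^+}$,
with or without the $\pr{erase}$ schemas. Among reachable states $s$ with no
$\pr{seen}$ item, $F(s)$ determines the multiset of component sizes of the
subgraph of $\Gamma(s)$ induced by the $\pr{on}$ items.
\end{proposition}

\begin{proof}
In a reachable state exactly one $f_h$ holds, and the distance to the goal is
$h$. The steps that change this distance are those of $\pr{start}$ (from $1$
to $2$), $\pr{spread}$ (from $1$ to $3$), and $\pr{tick}$ (down by one). Since
$F$ preserves goal distances and paths transfer in both directions, $F(s)$
determines the set of sequences of goal distances along paths from $s$.

Consider the paths from $s$ that use only these three kinds of steps, with at
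most $j$ uses of $\pr{start}$. It follows that $F(s)$ determines the largest
total number of $\pr{start}$ and $\pr{spread}$ steps on such a path. Each of
these steps marks one $\pr{on}$ item as $\pr{seen}$. Entering a new component
needs a $\pr{start}$, after which $\pr{spread}$ can mark the whole component.
So this number is the total size of the $j$ largest components. These totals,
over all $j$, determine the multiset.
\end{proof}

Call $\GP$ \emph{biclique-free} if, for some $\theta$, no reachable link graph
has $K_{\theta,\theta}$ as a subgraph. We use the following consequence of the
K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{kst}. For fixed $\theta$, if $X$
and $Y$ are vertex sets of a graph without $K_{\theta,\theta}$, then the
fraction of adjacent pairs in $X\times Y$ tends to zero, uniformly, as
$\min(|X|,|Y|)\to\infty$.

\begin{proposition}\label{prop:pattern}
Suppose $\GP$ has unbounded integrity, and let $\ell,q\geq1$. Then from some
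reachable state one can delete atoms with at least two items so that the link
graph contains $\ell$ disjoint connected sets, each with at least $q$ items,
and with no edges between different sets. If $\GP$ is biclique-free, no
deletion is needed.
\end{proposition}

\begin{proof}
Suppose first that, for some $\Delta$, every reachable state has at most
$\Delta$ items of degree above $\Delta$. Removing these items leaves graphs of
bounded degree. As integrity is unbounded, these graphs have arbitrarily large
components, and hence arbitrarily long shortest paths. Such a path is induced,
so it contains $\ell$ separated segments of $q$ items if it is long enough.

Otherwise, for every $M$, some reachable state has more than $M^2+M$ items of
degree above $M^2+M$. Its link graph contains $M$ disjoint stars with $M$
leaves each, which can be chosen greedily. Choose uniformly at random a
sequence of $\ell$ distinct stars, and a sequence of $q$ distinct leaves in
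each. The chosen items are these $\ell$ centres and $\ell q$ leaves. We let
$M\to\infty$ with $\ell$ and $q$ fixed.

In the biclique-free case, consider two chosen items from different stars. Let
$X$ and $Y$ each be the set of all centres or of all leaves, according to the
roles of the two items. The pair is uniform on a subset of $X\times Y$ of
relative size $1-1/M$, so it is adjacent with probability $o(1)$. By the union
bound, some choice has no edge between different stars.

In the general case, fix in advance for every leaf an atom containing it and
its centre. Among the atoms with at least two items, keep only those of the
chosen leaves. Condition on one chosen leaf. Every chosen item other than this
leaf and its centre is then uniform on a set of at least $M-1$ items. Arities
are bounded, so it occurs in the atom of that leaf with probability $O(1/M)$.
By the union bound, for some choice no kept atom contains a third chosen item.
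The chosen items then induce exactly the $\ell$ stars.
\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{thm:char}
For an instance $\PP$ of a plain STRIPS domain, the following are equivalent:
\begin{enumerate}
\item[(a)] $\GP$ has bounded integrity;
\item[(b)] Algorithm~\ref{alg} halts and returns an exact abstraction of
$\GP$;
\item[(c)] $\mathcal{G}_{\PP'}$ has an exact BQNP abstraction for every
passive extension $\PP'$ of $\PP$;
\item[(d)] $\mathcal{G}_{\PP^+}$ has an exact BQNP abstraction when arbitrary
functions of the state are allowed as features.
\end{enumerate}
If $\GP$ is biclique-free, the equivalence also holds when the $\pr{erase}$
schemas are omitted from $\PP^+$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:cert} and Theorem~\ref{thm:sc} give
(a)$\Leftrightarrow$(b). Since $\PP^+$ is a passive extension, with or without
$\pr{erase}$, (c) implies (d).

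(a)$\Rightarrow$(c). We claim that the old atoms of any reachable state of
$\mathcal{G}_{\PP'}$ are contained in a reachable state of $\GP$ with the same
items. This holds initially. A new action adds no old atom. An old action has
a positive precondition, so it can also be executed in the larger state, and
this preserves containment. New predicates create no links, so
$\mathcal{G}_{\PP'}$ has bounded integrity. Now apply Theorem~\ref{thm:sc}.

(d)$\Rightarrow$(a). Suppose that integrity is unbounded, and that
$\mathcal{G}_{\PP^+}$ has an exact abstraction with variables $V_N$ and $V_B$.
Put $\ell=|V_N|+1$ and let $q\geq1$. By Proposition~\ref{prop:pattern}, old
actions followed by $\pr{erase}$ actions reach a state $s$ in which all items
are $\pr{off}$, and whose link graph has $\ell$ disjoint, mutually
non-adjacent connected sets of size at least $q$. No $\pr{erase}$ is needed in
the biclique-free case.

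For any $q_1,\dots,q_\ell\in\{1,\dots,q\}$, apply $\pr{select}$ to a connected
subset of size $q_i$ of the $i$th set, for every $i$. This takes at most
$\ell q$ steps, and the $\pr{on}$ items then form components of sizes
$q_1,\dots,q_\ell$. By Proposition~\ref{prop:sizes}, $F$ takes at least
$q^\ell/\ell!$ values on the resulting states. On the other hand, each numeric
variable stays within $\ell q$ of its value in $F(s)$. Therefore
\[
\frac{q^{\ell}}{\ell!}\ \leq\ 2^{|V_B|}\,(2\ell q+1)^{\ell-1},
\]
which is false for large $q$.
\end{proof}

For baggable domains the condition is simpler, and there is a sufficient test
that runs in polynomial time. It adapts a test for unbounded polymers in
rule-based biochemical models \cite{kappa}. The \emph{mutex graph} has a node
$(p,\tau)$ whenever the predicate $p$ has at least two item arguments and
$\tau$ is the type of one of them. It has an arc $(p,\tau)\to(p',\tau')$ if
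$\tau'\neq\tau$ is an argument type of $p$, and $p$ and $p'$ lie in different
mutex groups of $\tau'$.

\begin{corollary}\label{cor:bag}
Let $\PP$ be an instance of a plain baggable domain, proper or not. If the
components of the reachable link graphs have bounded size, then
Algorithm~\ref{alg} returns an exact abstraction of $\GP$. This is the case
whenever the mutex graph is acyclic. If their size is unbounded, then $\PP^+$
without $\pr{erase}$ is a baggable instance whose g-planning problem has no
exact BQNP abstraction.
\end{corollary}

\begin{proof}
An item occurs in one atom per mutex group, so degrees are bounded by some
$\Delta$. Hence $\GP$ is biclique-free. Also, a component of a $k$-bounded
reachable state has at most $k+k^2\Delta$ items, so bounded integrity is
equivalent to bounded component size. The probe without $\pr{erase}$ is
baggable, with the additional mutex groups $\{\pr{off},\pr{on},\pr{seen}\}$.
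Theorem~\ref{thm:char} now gives the first and last claims.

Let $x_0,\dots,x_j$ be a shortest path in a reachable link graph, and let an
atom of predicate $p_i$ witness the edge $x_ix_{i+1}$. Adjacent items have
different types. Consecutive witnesses are distinct, since otherwise the path
could be shortened, so they lie in different mutex groups of their common item
on the path. Thus the pairs $(p_i,\text{type of }x_i)$ form a walk in the
mutex graph. If this graph is acyclic, $j$ is at most its number of nodes.
Bounded diameter and bounded degree give bounded component size.
\end{proof}

All domains in the experiments of \cite{dong} pass this test. Each has a
single baggable type, or has $\pr{carry}$ as its only predicate with two
baggable arguments, so its mutex graph has no arcs.

\section{Conclusions}

In this paper, we extended automatic sound and complete BQNP abstraction from
proper baggable domains to arbitrary STRIPS domains, using counting features
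with linear arithmetic. For a suitable $k$, the abstraction is exact whenever
the reachable states have bounded vertex integrity. For plain domains, this
$k$ can be found automatically, and bounded integrity is also necessary if
exact abstractions are to exist for all passive extensions.

The construction is effective but large, and we have not implemented it.
Exactness preserves the plans of each instance. It does not imply that one
policy solves all solvable instances. Our lower bound concerns exact
abstractions of an extension, so it does not exclude a useful abstraction of a
particular problem of unbounded integrity. We leave open whether the
$\pr{erase}$ schemas can be omitted from Theorem~\ref{thm:char} for problems
that are not biclique-free.

\begin{thebibliography}{99}\small

\bibitem{bt} R.~Balan and E.~Tsoukanis. G-invariant representations using
coorbits: bi-Lipschitz properties. arXiv:2308.11784, 2023.

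\bibitem{bfg19} B.~Bonet, G.~Franc\`es and H.~Geffner. Learning features and
abstract actions for computing generalized plans. In \emph{AAAI}, 2019.

\bibitem{bg18} B.~Bonet and H.~Geffner. Features, projections, and
representation change for generalized planning. In \emph{IJCAI}, 2018.

\bibitem{kappa} P.~Boutillier, A.~Faure de Pebeyre and J.~Feret. Proving the
absence of unbounded polymers in rule-based models. \emph{Electronic Notes in
Theoretical Computer Science}, 2020.

\bibitem{cui21} Z.~Cui, Y.~Liu and K.~Luo. A uniform abstraction framework for
generalized planning. In \emph{IJCAI}, 2021.

\bibitem{cui26} Z.~Cui, H.~Xia, H.~Shen, K.~Luo, Y.~He and W.~Liang.
Abstraction generation for generalized planning with pretrained large language
models. arXiv:2602.10485, 2026.

\bibitem{dong} H.~Dong, Z.~Shi, H.~Zeng and Y.~Liu. An automatic sound and
complete abstraction method for generalized planning with baggable types. In
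\emph{AAAI}, 2025. arXiv:2501.15249.

\bibitem{drexler} D.~Drexler, S.~St{\aa}hlberg, B.~Bonet and H.~Geffner.
Symmetries and expressive requirements for learning general policies.
arXiv:2409.15892, 2024.

\bibitem{im19} L.~Illanes and S.~A. McIlraith. Generalized planning via
abstraction: arbitrary numbers of objects. In \emph{AAAI}, 2019.

\bibitem{kst} T.~K\H{o}v\'ari, V.~T. S\'os and P.~Tur\'an. On a problem of
K.~Zarankiewicz. \emph{Colloquium Mathematicum} 3, 1954.

\bibitem{lm} M.~Lampis and V.~Mitsou. Fine-grained meta-theorems for vertex
integrity. arXiv:2109.10333, 2021.

\bibitem{meyer} R.~Meyer. A theory of structural stationarity in the
$\pi$-calculus. \emph{Acta Informatica} 46, 2009.

\bibitem{mg} R.~Meyer and R.~Gorrieri. On the relationship between
$\pi$-calculus and finite place/transition Petri nets. In \emph{CONCUR}, 2009.

\bibitem{nos} J.~Ne\v{s}et\v{r}il, P.~Ossona de Mendez and S.~Siebertz.
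Structural properties of the first-order transduction quasiorder. In
\emph{CSL}, 2022.

\bibitem{padon} O.~Padon, N.~Immerman, S.~Shoham, A.~Karbyshev and M.~Sagiv.
Decidability of inferring inductive invariants. In \emph{POPL}, 2016.

\bibitem{riddle} P.~Riddle, J.~Douglas, M.~Barley and S.~Franco. Improving
performance by reformulating PDDL into a bagged representation. In \emph{ICAPS
Workshop on Heuristics and Search for Domain-Independent Planning}, 2016.

\bibitem{qnp} S.~Srivastava, S.~Zilberstein, N.~Immerman and H.~Geffner.
Qualitative numeric planning. In \emph{AAAI}, 2011.

\bibitem{wzh} T.~Wies, D.~Zufferey and T.~A. Henzinger. Forward analysis of
depth-bounded processes. In \emph{FoSSaCS}, 2010.

\end{thebibliography}

\end{document}
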